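# Minimax-Optimal Quantile Temporal-Difference Learning in a Single Pass

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that quantile temporal-difference learning (QTD), with step sizes that decay geometrically and restart, is minimax optimal up to logarithmic factors. For any Markov reward process with rewards in $[0,1]$, it estimates the return distributions to 1-Wasserstein accuracy $\varepsilon\le1$ from $\widetilde O(\varepsilon^{-2}(1-\gamma)^{-3})$ transitions per state. Each transition is used for one update and then discarded, and the rewards need not have a density. The method updates one state at a time. It is ordinary asynchronous QTD when no state leads directly to itself, and otherwise it keeps a frozen copy of the row being updated. We also obtain the optimal rate in every Wasserstein distance of finite order, and a guarantee for rewards without a mean. With a target table, the method learns from a single trajectory at the rate known for variance-reduced categorical learning. The proof bounds the iterates by a random concave barrier whose tangent lines evolve linearly. This shows that the errors of successive Bellman steps cancel, although the recursion itself cannot be linearized.

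## 1 Introduction

A Markov reward process on a finite set $\mathcal S$ assigns to each state $s$ a law $Q_s$ for the reward and next state $(R,S')$. For a discount factor $\gamma\in(0,1)$, the return from $s$ is

$$G(s)=\sum_{t\ge0}\gamma^tR_t,\qquad S_0=s,\quad (R_t,S_{t+1})\sim Q_{S_t}. \tag{1.1}$$

Distributional policy evaluation asks for the law $\nu_s$ of $G(s)$ at every state, given sampled transitions. We write $H=1/(1-\gamma)$ for the horizon.

The statistical limit of this problem is known. For rewards in $[0,1]$, accuracy $\varepsilon$ in the 1-Wasserstein distance requires order $H^3/\varepsilon^2$ transitions per state, because estimating the mean already does (Azar et al., 2013). Rowland et al. (2024b) attained this rate, up to logarithms, with a model-based estimator. Peng et al. (2024) attained it with categorical temporal-difference learning. Both analyses rely on an update that is linear in the estimated distribution.

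QTD (Dabney et al., 2018), the learning rule of QR-DQN, moves $K$ atoms by quantile regression. Its update is nonlinear and discontinuous. Rowland et al. (2024a) proved almost sure convergence without a rate. Cheng, Li, Peng and Zhang (2026) proved an $\infty$-Wasserstein rate of order $\sqrt{K/T}$ after $T$ updates. They assume positive Lipschitz reward densities, and their constants and burn-in depend on the instance. A recent preprint (arXiv:2612.42101) asks whether QTD is minimax optimal. Under density conditions, it obtains the locally optimal powers of $T$ and $K$ for a modified recursion, and shows that a common step size cannot in general attain those rates. These finite-sample results exclude deterministic rewards. To our knowledge, it has remained open whether streaming quantile updates can attain the worst-case rate $H^3/\varepsilon^2$.

In this paper we show that they can. The result has three features. First, it is optimal in both accuracy and horizon, up to logarithms, with absolute constants. Second, the method stores no transitions and builds no model. It uses no averaging or variance reduction, and all quantiles share one step size. Third, the return distributions may have atoms, gaps or singular parts. Unbounded rewards enter only through the logarithm of a tail quantile.

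The difficulty lies in the horizon. With $T$ transitions per state and about $H$ Bellman steps to perform, each step receives about $T/H$ samples. Adding the errors of these steps gives at best $H^4/\varepsilon^2$, even with the law of total variance. To reach $H^3/\varepsilon^2$ the errors must cancel. A stochastic quantile recursion, however, can have a bias as large as its fluctuation when the distribution is irregular. We therefore compare the iterates with a smooth barrier and follow the noise along each tangent line of that barrier. The noise on each line is a sum of independent centered terms, and the cost of the comparison is of second order.

**Other work on distributional and temporal-difference learning.** Zhang et al. (2025) study plug-in estimators of return distributions. Cheng, Peng and Zhang (2026) and Cheng and Zhang (2026) study model-based quantile estimators under density assumptions. Several of our ingredients are established:

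- Updating in phases against fixed targets goes back to Kearns and Singh (1999) and to the target networks of Mnih et al. (2015).
- Geometric step decay is analyzed by Ge et al. (2019), and restarted schedules are used by Loshchilov and Hutter (2017).
- The total variance argument is due to Azar et al. (2013).
- Monotonicity of the QTD drift is used by Rowland et al. (2024a) and Cheng, Li, Peng and Zhang (2026).
- Evolving a concave function through its tangent lines is the idea behind Hopf's (1965) formula for Hamilton–Jacobi equations.

**Organization of this paper.** Section 2 describes the method, and Section 3 states the upper and lower bounds. Section 4 treats a single trajectory. Section 5 proves the results of Section 3, and Section 6 discusses their limits. The appendices prove three lemmas.

**Notations.** $F_s$ is the distribution function of $\nu_s$, and $W_p$ is the $p$-Wasserstein distance. The letter $C$ denotes absolute constants, and $\widetilde O$ hides logarithmic factors. We use the Sobolev space $\mathcal H$ of functions on $\mathbb R$ with norm $\|f\|^2=\sum_{j=0}^3\int (f^{(j)})^2$. Its elements are twice continuously differentiable and satisfy $\sup|f^{(j)}|\le\|f\|$ for $j\le2$.

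## 2 Method

We recall the QTD update and then specify the order of the updates and their step sizes. Except in Section 4, we can draw independent transitions from any $Q_s$.

### 2.1 Background on Quantile Temporal-Difference Learning

QTD maintains a table $\theta(s,k)$ for $s\in\mathcal S$ and $1\le k\le K$. It estimates $\nu_s$ by $\widehat\nu_s=K^{-1}\sum_k\delta_{\theta(s,k)}$, whose distribution function we denote by $\widehat F_s$. Let $\tau_k=(2k-1)/(2K)$. Given a transition $(R,S')\sim Q_s$, a step size $\alpha$ and a table of targets $\bar\theta$, the update is

$$\theta(s,k)\leftarrow\theta(s,k)+\alpha\Big[\tau_k-\frac1K\sum_{j=1}^K\mathbb 1\{R+\gamma\bar\theta(S',j)<\theta(s,k)\}\Big],\qquad 1\le k\le K. \tag{2.1}$$

Ordinary QTD takes $\bar\theta=\theta$. The entries of a row need not be sorted.

### 2.2 Runs with Restarted Step Sizes

Fix a range $D>0$ and positive integers $n$ and $L$, and set

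$$N=Ln,\qquad M=\lceil HL\rceil,\qquad \alpha_t=\frac{D}{2H}\,e^{-t/n}.$$

A *run* at $s$ applies (2.1) to $N$ fresh transitions from $s$, with step sizes $\alpha_0,\dots,\alpha_{N-1}$ and with $\bar\theta$ held fixed. It then clips row $s$ to $[-D,D]$. A *sweep* makes one run at every state, in a fixed order. The method starts from any table with entries in $[-D,D]$, makes $M$ sweeps and returns the last table. It uses $T=MN$ transitions per state.

Our results cover two choices of targets.

- **In place.** $\bar\theta$ is the table at the start of the current run. Only row $s$ changes during the run, so only that row needs a copy. If $Q_s(S'=s)=0$ for every $s$, no copy is needed and (2.1) is the ordinary QTD update.
- **Target table.** $\bar\theta$ is the table at the start of the current sweep. The runs within a sweep can then be interleaved freely.

## 3 Estimation Results

We first give a bound for general rewards and then specialize it to bounded rewards. The only condition on the process is that $D$ covers the extreme quantiles.

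**Assumption 3.1.** For every $s$, the series (1.1) converges almost surely and $\mathbb P(|G(s)|\ge D)\le1/K$.

### 3.1 A Bound for Arbitrary Rewards

**Theorem 3.2.** There is an absolute constant $A$ with the following property. Let $\delta\in(0,1)$ and $0<\eta\le1/(2H)$. Suppose that Assumption 3.1 holds and that

$$L\ge A\log\frac{|\mathcal S|K}{\delta},\qquad K\ge\frac{2HL^2}{\eta},\qquad n=\Big\lceil\frac{AL^4}{\eta^2}\Big\rceil. \tag{3.1}$$

Put $\kappa=De^{-L/5}$. For either choice of targets, with probability at least $1-\delta$,

$$F_s(x-\kappa)-\eta\ \le\ \widehat F_s(x)\ \le\ F_s(x+\kappa)+\eta\qquad\text{for all }s\in\mathcal S,\ x\in\mathbb R. \tag{3.2}$$

The number of transitions per state is $T=O(HL^6/\eta^2)$.

The conditions (3.1) can be met with $L$ of order $\log(|\mathcal S|H/(\eta\delta))$ and $K=\lceil2HL^2/\eta\rceil$.

The horizontal error $\kappa$ is exponentially small in $L$, so a crude choice of $D$ is enough. Suppose, for example, that $\mathbb E|R|^q\le1$ at every state for a fixed $q\in(0,1]$. Then $\mathbb E|G(s)|^q\le1/(1-\gamma^q)\le H/q$, so $D=(KH/q)^{1/q}$ satisfies Assumption 3.1. Taking also $L\ge5\log(D/\eta)$ gives Lévy distance at most $\eta$ from $\widetilde O(H/\eta^2)$ transitions per state. The rewards need not have a mean.

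### 3.2 Minimax Optimality in Wasserstein Distances

**Corollary 3.3.** Let the rewards lie in $[0,1]$ and the initial entries in $[0,H]$. Take $D=2H$, so that $\alpha_t=e^{-t/n}$, and choose the other parameters as in Theorem 3.2. Then the clipping is never active, and with probability at least $1-\delta$,

$$\max_sW_p(\widehat\nu_s,\nu_s)\le4H\eta^{1/p}\qquad\text{for all }p\in[1,\infty).$$

In particular, for $\varepsilon\le1$ we have $\max_sW_1(\widehat\nu_s,\nu_s)\le\varepsilon$ with

$$T=\widetilde O\big(H^3/\varepsilon^2\big),\qquad K=\widetilde O\big(H^2/\varepsilon\big).$$

For fixed $p$, the choice $\eta=(\varepsilon/4H)^p$ gives $W_p$ accuracy $\varepsilon$ with $T=\widetilde O(H^{2p+1}/\varepsilon^{2p})$. A standard two-point argument shows that this rate is optimal up to logarithms, even among processes without self-transitions.

**Proposition 3.4.** Let $\gamma\ge1/2$, $p\ge1$, $0<\varepsilon\le H/68$ and $d=(17\varepsilon/H)^p$. There are two six-state processes, with deterministic rewards in $[0,1]$ and no self-transitions, for which the following holds. If an estimator uses $T$ transitions per state and attains $\max_sW_p\le\varepsilon$ with probability at least $3/4$ on both, then

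$$T\ge\frac{H}{128\,d^2\log(1/d)}.$$

## 4 Dependent Data: Learning from One Trajectory

Suppose that we observe only one trajectory. Let the state chain be irreducible and aperiodic, with mixing time $t_{\rm mix}$ and smallest stationary probability $\mu_{\min}$. We use the target table. Within a sweep, the first $N$ departures from $s$ form the run at $s$, and later departures are ignored. The sweep ends when all runs are complete.

**Theorem 4.1.** Theorem 3.2 and Corollary 3.3 hold for this procedure. With probability at least $1-\delta$, it stops within $CM(N+t_{\rm mix}L)/\mu_{\min}$ steps. For rewards in $[0,1]$ and $W_1$ accuracy $\varepsilon\le1$, this length is

$$\widetilde O\Big(\frac{H^3}{\mu_{\min}\varepsilon^2}+\frac{Ht_{\rm mix}}{\mu_{\min}}\Big).$$

This equals the bound of Peng et al. (2024) for variance-reduced categorical learning.

*Proof.* For each state $s$ and each sweep, draw an independent i.i.d. sequence from $Q_s$. Generate the trajectory by reading the next unused entry for the current state and sweep. This trajectory has the correct law, and by irreducibility every sweep ends. The output is that of §2.2 applied to the first $N$ entries of each sequence, so the error bounds carry over.

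For the length we use Lemma 8 of Li et al. (2022). It states that from any initial state, if $t\ge C(t_{\rm mix}/\mu_{\min})\log(4|\mathcal S|/\delta')$, then with probability at least $1-\delta'$ every state is visited at least $t\mu_{\min}/2$ times in $t$ steps. Apply it at the start of each sweep, with $\delta'=\delta/M$ and $t\ge2N/\mu_{\min}$. ∎

## 5 Proof of Main Results

### 5.1 Proof of Theorem 3.2

We begin with the idea. If the sampled target distribution functions were affine with a common slope, a run would be a linear recursion with centered error. They are not affine, but an upper bound on the iterates needs only a lower bound on these functions. To the right of a point $x$ we use a lower bound of the form $F_s(x)+\lambda\log y$, where $y$ is the distance from $x$. This curve is the infimum of its tangent lines. We move each line by the noise of its own linear recursion, and show that the infimum remains a lower bound after a small correction.

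After dividing rewards, tables and step sizes by $D$, we may assume $D=1$. Put

$$\lambda=\eta/L,\qquad\rho=\lambda/8,\qquad w=1/\lceil e^{L/4}\rceil.$$

We take $A$ sufficiently large, and the constants $C$ do not depend on $A$. From (3.1),

$$M\lambda\le1,\qquad M/K\le\lambda,\qquad n\ge AL^2/\lambda^2,\qquad A\le L\le M,\qquad N\le K^4\le e^{L/4}. \tag{5.1}$$

**The chain of dependencies.** Regard the initial rows as runs of sweep 0. A run $u$ has a state $s(u)$ and an output $\theta_u\in[-1,1]^K$. Write $J_u(x)=K^{-1}\#\{k:\theta_u(k)<x\}$. If $u$ belongs to sweep $m\ge1$, let $u[s']$ be the run that produced row $s'$ of the targets of $u$. This run is nonrandom, precedes $u$, and belongs to sweep $m-1$ or $m$.

A *site* is a pair $z=(u,x)$ with $x$ in the grid $w\mathbb Z\cap[-1,1]$. A transition $(R,S')$ from $s(u)$ determines the successor $z'=(u[S'],x')$. Here $x'$ is the smallest grid point that is at least $(x-R)/\gamma$, and $x'=1$ if there is none. Let $Pf(z)$ be the mean of $f(z')$ under a fresh transition. If $f$ depends on the data, the data are held fixed in this mean. Define

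$$V(z)=F_{s(u)}(x),\qquad\sigma^2=P(V^2)-(PV)^2.$$

The Bellman equation $F_s(x)=\mathbb EF_{S'}((x-R)/\gamma)$ and Assumption 3.1 give

$$PV\ge V-1/K. \tag{5.2}$$

Let $Z_0=z,Z_1,\dots$ be a chain with kernel $P$, independent of the data, and let $\mathbf E$ denote the mean over this chain. By (5.2), $\sigma^2\le P(V^2)-V^2+2/K$. If $z$ belongs to sweep $i$ or later, telescoping gives

$$\mathbf E\sum_{j<i}\sigma^2(Z_j)\le1+2M/K\le2. \tag{5.3}$$

**The accumulated noise.** We index tangent lines by $\zeta\in\mathbb R$, the slope being $\lambda e^{-\zeta}$. A dot denotes a derivative in $\zeta$. Set

$$r_t(\zeta)=\lambda e^{-\zeta}\alpha_t,\qquad\omega_t(\zeta)=r_t(\zeta)\,e^{-nr_t(\zeta)}.$$

For $z=(u,x)$, let $z'_t$ be its successor under the $t$-th transition of run $u$, and put $\Delta_t(z)=V(z_t')-PV(z)$. Start from $h_0=b_0=0$. For sites in sweep $i+1$ or later, define

$$h_{i+1}(z,\zeta)=Ph_i(z,\zeta)+\sum_{t<N}\omega_t(\zeta)\Delta_t(z), \tag{5.4}$$

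$$b_{i+1}(z)=Pb_i(z)+\frac{4\Gamma_i(z)}{\lambda}+\lambda\sigma^2(z)+\lambda^2+\frac2K. \tag{5.5}$$

Here $\Gamma_i(z)$ is the mean of $\|h_i(z',\cdot)-Ph_i(z,\cdot)\|^2$ over a fresh successor $z'$. The quantities $h_i$ and $b_i$ at a site depend only on the data of its run and of earlier runs.

**Lemma 5.1.** Fix $i\le M$ and a site $z$ in sweep $i$ or later. With probability at least $1-2e^{-L}$,

$$\|h_i(z,\cdot)\|\le\lambda/10\qquad\text{and}\qquad0\le b_i(z)\le6\lambda. \tag{5.6}$$

The next lemma is a one-sided linear expansion of a single run. Let $\psi(v)=v-v^2/(2\rho)$ for $|v|\le\rho$, and $\psi(v)=\rho/2$ for $v>\rho$.

**Lemma 5.2.** Let $r_t=r_0e^{-t/n}$ with $nr_0\ge2L$ and $r_N\le n^{-2}$, and let $\omega_t=r_te^{-nr_t}$. Then $\sum_{t<N}\omega_t\le2$. Let $\xi_0,\dots,\xi_{N-1}$ be i.i.d. and centered, with $|\xi_t|\le2$ and variance $\varsigma^2$. With probability at least $1-3N^2e^{-L}$, every sequence $v_{t+1}=v_t+r_tg_t$ for which

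$$v_0\le\rho nr_0/64,\qquad g_t\le1,\qquad g_t\le\xi_t-\psi(v_t)\ \text{ whenever }v_t\ge-\rho$$

satisfies $v_N\le\rho$ and

$$v_N\le\sum_{t<N}\omega_t\xi_t+\frac CA\big(\lambda\varsigma^2+\lambda^2\big).$$

These lemmas are proved in Appendices A and B.

**The barrier.** Define

$$\Lambda_i(z,\zeta,y)=V(z)+h_i(z,\zeta)-b_i(z)+\lambda\big(\zeta+ye^{-\zeta}-4\big),\qquad\Phi_i(z,y)=\inf_{\zeta\in\mathbb R}\Lambda_i(z,\zeta,y).$$

The function $\Phi_i(z,\cdot)$ is nondecreasing and equals $-\infty$ for $y\le0$. Let $a_0=2$ and $a_{i+1}=\gamma a_i+2w$. We claim that, with probability at least $1-\delta/2$,

$$J_u(x+a_i+y)\ge\min\{1,\Phi_i(z,y)\}\qquad\text{for all }y\in\mathbb R, \tag{5.7}$$

for every $i\le M$ and every site $z=(u,x)$ in sweep $i$ or later.

For $i=0$ this holds because $\theta_u(k)\le1\le x+2$. We proceed by induction, assuming (5.6) for all $i$ and $z$. The failure probabilities are collected at the end.

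Fix $z=(u,x)$ in sweep $i+1$ or later, and fix $k$. Let $Y_t$ be the $k$-th entry after $t$ updates of run $u$, minus $x+\gamma a_i+w$. Then $Y_0\le2$, and $Y_{t+1}=Y_t+\alpha_tg_t$ with

$$g_t\le\tau_k-B_t(Y_t),\qquad B_t(y)=J_{u[S_t']}\Big(\frac{x+\gamma a_i+w+y-R_t}{\gamma}\Big). \tag{5.8}$$

Here $(R_t,S'_t)$ is the $t$-th transition of the run. Equality holds in (5.8), but we use only the inequality.

**A lower bound on the sampled target.** For $\zeta\le\log4$, define

$$v(y)=\lambda(ye^{-\zeta}-1)-P\dot h_i(z,\zeta),$$

$$q(z')=b_i(z')-h_i(z',\zeta)+\frac4\lambda\big(\dot h_i(z',\zeta)-P\dot h_i(z,\zeta)\big)^2.$$

Suppose that $|v(y)|\le\rho$. Then $ye^{-\zeta}\in[1/2,2]$, so $y>0$ and

$$\Phi_i(z'_t,y)\le\Lambda_i(z'_t,\zeta,y)\le V(z_t')-\lambda/2.$$

It follows that $B_t(y)\ge\Phi_i(z_t',y)$. Indeed, if $x'_t>-1$, then $(x-R_t)/\gamma\ge x'_t-w$. The argument of $J$ in (5.8) is then at least $x_t'+a_i+y$, and the induction hypothesis applies. If $x_t'=-1$, then $V(z_t')\le1/K\le\lambda/2$, so $\Phi_i(z_t',y)\le0\le B_t(y)$.

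Lemma C.1 gives $\Phi_i\ge\Lambda_i-2\dot\Lambda_i^2/\lambda$ at $(z'_t,\zeta,y)$, where

$$\dot\Lambda_i=\dot h_i(z'_t,\zeta)-P\dot h_i(z,\zeta)-v(y).$$

Using $(a-b)^2\le2a^2+2b^2$ and $4/\lambda=1/(2\rho)$, we obtain

$$B_t(y)\ge\tau^*(\zeta)-\xi_t+\psi(v(y)), \tag{5.9}$$

where

$$\tau^*(\zeta)=PV(z)-Pq(z)+P\dot h_i(z,\zeta)+\lambda(\zeta-3),\qquad\xi_t=-\Delta_t(z)+q(z_t')-Pq(z).$$

Since $B_t$ is nondecreasing, (5.9) extends to all $y$ with $v(y)\ge-\rho$.

We can also express the new line in terms of $\tau^*$. Substitute (5.4) and (5.5) into the definition of $\Lambda_{i+1}$. Use (5.2) and the fact that the variance of $\dot h_i(z',\zeta)$ is at most $\Gamma_i(z)$. For every $y$, this gives

$$\Lambda_{i+1}(z,\zeta,y)\le\tau^*(\zeta)-\frac1K+\Big\{v(y)+\sum_t\omega_t(\zeta)\Delta_t(z)-\lambda\sigma^2(z)-\lambda^2\Big\}. \tag{5.10}$$

**The choice of tangent line.** The function $\tau^*$ is continuous. We choose $\zeta\in[\log(w/2),\log4]$ by the first rule that applies:

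- (a) If $\tau_k>\tau^*(\log4)$, take $\zeta=\log4$.
- (b) If $\tau_k<\tau^*(\log(w/2))$, take $\zeta=\log(w/2)$.
- (c) Otherwise take the smallest $\zeta$ in the interval with $\tau^*(\zeta)=\tau_k$.

Condition on all runs before $u$. This fixes $\zeta$ and $q$, and determines whether (5.6) holds at the successors of $z$. When it does, $|q-Pq|\le7\lambda$. The $\xi_t$ are then i.i.d. and centered, with $|\xi_t|\le2$ and $\varsigma^2\le2\sigma^2(z)+98\lambda^2$.

In cases (b) and (c) we apply Lemma 5.2 to $v_t=v(Y_t)$ and $r_t=r_t(\zeta)$. Its conditions on $g_t$ follow from (5.8), (5.9) and $\tau_k\le\tau^*(\zeta)$. The others follow from (5.1):

$$nr_0\ge\frac{n\lambda}{8H}\ge2L,\qquad r_N\le\frac{e^{-L}}{w}\le n^{-2},\qquad v_0\le2\lambda e^{-\zeta}=4Hr_0\le\frac{\rho nr_0}{64}.$$

Since $\omega_t\le1/n$, we have $\sum_t\omega_t^2\le2/n$. By Hoeffding's inequality, $\sum_t\omega_t(q(z'_t)-Pq(z))\le14\lambda\sqrt{L/n}$ except with probability $e^{-L}$. For large $A$ we conclude that, except with probability $4N^2e^{-L}$,

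$$v(Y_N)\le\rho\qquad\text{and}\qquad v(Y_N)+\sum_t\omega_t(\zeta)\Delta_t(z)\le\lambda\sigma^2(z)+\lambda^2. \tag{5.11}$$

**Closing the induction.** Let $y_k=\theta_u(k)-x-a_{i+1}$. Because of the clipping, $y_k\le2$ and $y_k\le\max\{Y_N,0\}-w$. We show that

$$\Phi_{i+1}(z,y_k)\le\tau_k-1/K. \tag{5.12}$$

- In case (a), $v(y_k)\le-2\lambda/5$, while $|\sum_t\omega_t\Delta_t|=|h_{i+1}-Ph_i|\le\lambda/5$. The term in braces in (5.10) is therefore negative at $y=y_k$, and (5.12) follows.
- In case (b), $v(Y_N)\le\rho$ implies $Y_N\le2e^\zeta=w$. Hence $y_k\le0$, and the left side of (5.12) is $-\infty$.
- In case (c), (5.10) and (5.11) give $\Phi_{i+1}(z,Y_N)\le\tau_k-1/K$. This suffices, since $y_k\le Y_N$ or $y_k\le0$.

Now fix $y$. If every $y_k$ is less than $y$, then $J_u(x+a_{i+1}+y)=1$. Otherwise let $k$ be the smallest index with $y_k\ge y$. Then

$$J_u(x+a_{i+1}+y)\ge\frac{k-1}{K}\ge\Phi_{i+1}(z,y_k)\ge\Phi_{i+1}(z,y).$$

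This proves (5.7) for $i+1$. We used (5.6) for each $(z,i)$ and (5.11) for each $(z,i,k)$. The total failure probability is at most

$$C|\mathcal S|M^2KN^2e^{-L}/w\le C|\mathcal S|K^{11}e^{-3L/4}\le\delta/2.$$

**The final bound.** Let $u$ be the last run at $s$. Since $\inf_\zeta(\zeta+we^{-\zeta})=1+\log w$, (5.6) gives $\Phi_M(z,w)\ge V(z)-\lambda(L/4+11)$.

For $x\ge-1$, apply (5.7) with $y=w$ at the smallest grid point that is at least $\min\{x,1\}$. This gives

$$J_u(x+a_M+2w)\ge F_s(x)-1/K-\lambda(L/4+11)\ge F_s(x)-\eta.$$

For $x<-1$ the same bound holds because $F_s(x)\le1/K$. Moreover,

$$a_M+2w\le2\gamma^M+2Hw+2w\le6He^{-L/4}\le e^{-L/5}.$$

This proves the first inequality in (3.2).

For the second, replace $R$ by $-R$ and $\theta(s,k)$ by $-\theta(s,K+1-k)$. The reflected table follows (2.1) with "$\le$" in place of "$<$", so the inequality (5.8) remains valid. The same argument gives $K^{-1}\#\{k:\theta(s,k)>x-\kappa\}\ge\mathbb P(G(s)\ge x)-\eta$ for all $s$ and $x$, with probability at least $1-\delta/2$. Taking complements completes the proof. ∎

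### 5.2 Proof of Corollary 3.3

Assumption 3.1 holds because $G(s)\in[0,H]$. Suppose that all entries lie in $[-H,2H]$. Since $\gamma H=H-1$, all targets $R+\gamma\bar\theta$ lie in $[-H+1,2H-1]$. An entry outside the latter interval moves toward it, and no entry moves by more than 1. The entries therefore stay in $[-H,2H]$, and the clipping is inactive.

By (3.2), $|\widehat F_s(x)-F_s(x)|\le\eta+F_s(x+\kappa)-F_s(x-\kappa)$. Integrating over $[-H,2H]$ gives $W_1\le3H\eta+2\kappa\le4H\eta$. Finally, $W_p^p\le(3H)^{p-1}W_1\le(4H)^p\eta$. For the last statement take $\eta=\varepsilon/(4H)$. ∎

### 5.3 Proof of Proposition 3.4

Take three cycles of length two, with rewards $1/2$, $1$ and $0$. The last two cycles are closed. From either state of the first cycle, the process leaves that cycle with probability $\beta=\min\{1,\log(1/d)/\lfloor H\rfloor\}$. When it leaves, it enters the cycle with reward 1 with probability $1/2\pm d$, and the cycle with reward 0 otherwise. The two signs define the two processes. Note that $d\le1/4$.

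Starting in the first cycle, the return is $H/2+\gamma^XH/2$ or $H/2-\gamma^XH/2$, where the exit time $X$ is independent of the destination. With probability at least $1-d$ we have $X\le\lfloor H\rfloor$, and hence $\gamma^X\ge1/4$. Therefore

$$\mathbb P_+(G\ge5H/8)\ge(1/2+d)(1-d)\ge1/2,\qquad\mathbb P_-(G>H/2)=1/2-d.$$

Any coupling moves mass at least $d$ by at least $H/8$. The two laws are thus at $W_p$ distance at least $d^{1/p}H/8>2\varepsilon$.

An accurate estimator therefore distinguishes the two processes with error probability at most $1/4$ under each. By Pinsker's inequality, the Kullback–Leibler divergence between the two data laws is at least $1/2$. Only $2T$ transitions are informative, and each contributes $2\beta d\log\frac{1+2d}{1-2d}\le16\beta d^2$. Hence $T\ge1/(64\beta d^2)$, and the claim follows from $\beta\le2\log(1/d)/H$. ∎

## 6 Conclusion and Discussion

We have shown that quantile updates attain the minimax sample complexity of distributional policy evaluation in one pass, up to logarithms and without regularity of the rewards. In this sense quantile methods are as efficient as categorical ones, under both independent and Markovian sampling.

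The result has limits. The schedule is chosen from the horizon and the desired accuracy. The bound $H^3/\varepsilon^2$ is proved for $\varepsilon\le1$, and we have not optimized its logarithmic factors. The proof also needs the targets to stay fixed during a run. It does not determine the horizon dependence of synchronous QTD with a monotone step size and continually changing targets, and we leave that question open.

## A Proof of Lemma 5.1

We use Bernstein's inequality in a separable Hilbert space, which follows from Theorem 3.4 of Pinelis (1994). If the $X_j$ are independent and centered, with $\|X_j\|\le b$ and $\sum_j\mathbb E\|X_j\|^2\le B^2$, then

$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2B^2+2bx/3}\Big). \tag{A.1}$$

Let $\varphi(x)=\exp(-x-e^{-x})$, which belongs to $\mathcal H$, and let $c=\|\varphi\|$. Since $\omega_t(\zeta)=n^{-1}\varphi(\zeta-\log(n\lambda\alpha_t))$, we have $\|\omega_t\|=c/n$.

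Along the chain started at $z$, define the $\mathcal H$-valued variable

$$X=\sum_{j<i}\sum_{t<N}\omega_t\,\Delta_t(Z_j).$$

By (5.4) and $h_0=0$,

$$X=h_i(z,\cdot)+\sum_{j<i}\big[h_{i-1-j}(Z_{j+1},\cdot)-Ph_{i-1-j}(Z_j,\cdot)\big].$$

For fixed data, the bracketed terms are martingale differences. Hence

$$\mathbf E\|X\|^2=\|h_i(z,\cdot)\|^2+\mathbf E\sum_{j<i}\Gamma_{i-1-j}(Z_j). \tag{A.2}$$

Now view $X$ as a data-dependent element of the Hilbert space of $\mathcal H$-valued functions of the path, with squared norm $\mathbf E\|\cdot\|^2$. This space does not depend on the data. Write $X=\sum_{u,t}X_{u,t}$, where

$$X_{u,t}=\omega_t\sum_{j<i}\mathbb 1\{Z_j\text{ belongs to run }u\}\,\Delta_t(Z_j).$$

The term $X_{u,t}$ depends only on the $t$-th transition of run $u$, so these terms are independent and centered. A path visits each run at most once, because it always moves to an earlier run. Consequently each $X_{u,t}$ has norm at most $c/n$, and by (5.3),

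$$\sum_{u,t}\mathbb E\,\mathbf E\|X_{u,t}\|^2=\frac{c^2N}{n^2}\,\mathbf E\sum_{j<i}\sigma^2(Z_j)\le\frac{2c^2L}{n}.$$

By (A.1), the quantity (A.2) exceeds $\lambda^2/100$ with probability at most $2\exp(-n\lambda^2/(CL))\le2e^{-L}$. Outside this event, $\|h_i(z,\cdot)\|\le\lambda/10$. Unrolling (5.5) and using (5.1), (5.3) and (A.2), we also get

$$0\le b_i(z)\le\frac4\lambda\cdot\frac{\lambda^2}{100}+2\lambda+M\Big(\lambda^2+\frac2K\Big)\le6\lambda.\qquad∎$$

## B Proof of Lemma 5.2

Let $t_0$ be the first time at which $nr_t\le L$. Then $0<t_0<N$ and $nr_{t_0}\ge3L/4$. Since $r_t-r_{t+1}\le r_t/n$,

$$\sum_{a\le t<b}r_t\ge n(r_a-r_b). \tag{B.1}$$

Define the linear recursion $\ell_{t_0}=0$, $\ell_{t+1}=(1-r_t)\ell_t+r_t\xi_t$. Each $\ell_t$ is a weighted sum of the $\xi_j$, with weights in $[0,L/n]$ that sum to at most 1. Hoeffding's and Bernstein's inequalities show that, with probability at least $1-3N^2e^{-L}$,

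$$\sum_{a\le t<b}\xi_t\le\sqrt{8(b-a)L}\le\frac{\rho(b-a)}{16}+\frac{32L}{\rho}\qquad\text{for all }0\le a<b\le N, \tag{B.2}$$

$$|\ell_t|\le U:=\frac{2\varsigma L}{\sqrt n}+\frac{2L^2}{n}\qquad\text{for all }t_0\le t\le N. \tag{B.3}$$

We work on this event. By (5.1), $U\le\rho/4$.

**The bound at time $t_0$.** Let $a\le t_0$ be the smallest nonnegative index such that $v_t>\rho/4$ for all $a\le t<t_0$. At these times $\psi(v_t)\ge\rho/8$. The $r_t$ decrease, so summation by parts with (B.2), followed by (B.1), gives

$$v_{t_0}\le v_a+\frac{32L}{\rho}r_a-\frac{\rho n}{16}(r_a-r_{t_0}).$$

If $a>0$, then $v_a\le\rho/4+r_{a-1}\le\rho/4+2r_a$. If $a=0$, then $v_a\le\rho n(r_0-r_{t_0})/32$, because $r_{t_0}\le r_0/2$. In both cases,

$$v_{t_0}\le\frac\rho4+\frac{34L}{\rho}r_a-\frac{\rho n}{32}(r_a-r_{t_0})\le\frac\rho4+\frac{34L}{\rho}r_{t_0}\le\frac\rho2.$$

The last two steps use (5.1).

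**Comparison with the linear recursion.** Put $d_{t_0}=\rho/2$ and $d_{t+1}=(1-r_t/2)d_t+r_tU^2/\rho$. Then $0\le d_t\le\rho/2$. We show by induction that $v_t\le\ell_t+d_t$ for $t\ge t_0$. In this range $r_t\le L/n\le\rho/2$.

If $v_t<-\rho$, then $v_{t+1}\le-\rho/2\le\ell_{t+1}$. Otherwise we use that $v\mapsto v-r_t\psi(v)$ is nondecreasing on $[-\rho,\infty)$, and that $|\ell_t+d_t|\le\rho$. This gives

$$v_{t+1}\le\ell_{t+1}+(1-r_t)d_t+r_t\frac{(\ell_t+d_t)^2}{2\rho}\le\ell_{t+1}+(1-r_t)d_t+r_t\frac{U^2+d_t^2}{\rho}\le\ell_{t+1}+d_{t+1}.$$

In particular, $v_N\le\rho$. By (B.1), $\sum_{t_0\le t<N}r_t\ge L/2$, and hence

$$v_N\le\ell_N+\frac{2U^2}{\rho}+e^{-L/4}\le\ell_N+\frac CA\big(\lambda\varsigma^2+\lambda^2\big). \tag{B.4}$$

**The weights.** We have $\ell_N=\sum_t\pi_t\xi_t$, where $\pi_t=r_t\prod_{t<j<N}(1-r_j)$ for $t\ge t_0$ and $\pi_t=0$ otherwise. For $t\ge t_0$,

$$\sum_{t<j<N}r_j=\frac{r_t}{e^{1/n}-1}-\frac{r_N}{1-e^{-1/n}}=nr_t+O(L/n),\qquad\sum_{t<j<N}r_j^2\le L^2/n.$$

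Thus $\omega_t=\pi_t(1+O(L^2/n))$ in this range. For $t<t_0$ we have $\omega_t\le Le^{-L}/n$, and these terms sum to at most $1/n$. Since $\sum_t\pi_t\le1$,

$$\sum_t|\omega_t-\pi_t|\le CL^2/n\le C\lambda^2/A.$$

This proves $\sum_t\omega_t\le2$. It also allows us to replace $\ell_N$ by $\sum_t\omega_t\xi_t$ in (B.4). ∎

## C Auxiliary Lemma

**Lemma C.1.** Let $y>0$ and $f(\zeta)=h(\zeta)+\lambda(\zeta+ye^{-\zeta})$, where $h$ is twice continuously differentiable and $|\dot h|,|\ddot h|\le\lambda/10$ on $\mathbb R$. If $ye^{-\zeta}\in[1/2,2]$, then

$$\inf_{\mathbb R}f\ge f(\zeta)-2\dot f(\zeta)^2/\lambda.$$

*Proof.* Let $I$ be the interval on which $ye^{-\zeta}\in[1/2,2]$. The derivative $\dot f=\dot h+\lambda(1-ye^{-\zeta})$ is negative to the left of $I$ and positive to its right. The infimum is therefore attained in $I$. On $I$ we have $\ddot f\ge\lambda/4$. Hence, whenever $\zeta+t\in I$,

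$$f(\zeta+t)\ge f(\zeta)+t\dot f(\zeta)+\lambda t^2/8.$$

Minimizing the right side over $t$ gives the claim. ∎
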